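\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\AUC}{\mathbf{AUC}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Eest}{\mathcal{E}_{\rm est}}
\newcommand{\Eprop}{\mathcal{E}_{\rm prop}}
\newcommand{\Eany}{\mathcal{E}_{\rm any}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{Exact Minimax Error Bounds for Positive-Unlabeled AUC Maximization with Arbitrary Structured Sparsity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In positive-unlabeled (PU) learning, a sparse linear score can be trained by maximizing the AUC between $n_+$ positive samples and $n$ unlabeled samples, of which a fraction $\pi$ are positive. Existing generalization bounds for this method leave the constant undetermined, and their complexity terms are known to be tight only for particular sparsity patterns. We consider an arbitrary family of $M$ maximal supports, the largest of size $k$. We determine the minimax error up to universal constants for every such family, and its exact leading constant when $k=o(\log M)$. In the latter regime, the uniform estimation error and the excess risk of the best proper learner are both asymptotic to $(1-\pi)^{-1}\sqrt{2v_\pi\log M}$, where
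$v_\pi=\frac{\pi}{12n}+\frac{\pi^2}{12n_+}+\frac{1-\pi}{4\min(n,n_+)}$.
The additional estimation error caused by adversarial outliers is also found exactly. Finally, a learner that aggregates several sparse halfspaces replaces $v_\pi$ by $\frac1{12}(\frac1n+\frac1{n_+})$, which is up to three times smaller, and no learner does better.
\end{abstract}

\section{Introduction}

Positive-unlabeled (PU) data arise in healthcare, text classification and bioinformatics, where confirmed positive cases are scarce and the other records carry no label. Ren et al.~\cite{ren} proposed to learn from such data by maximizing the blind AUC, which treats the unlabeled samples as negative, over a set $\cH$ of sparse linear scores. Their main theorem \cite[Theorem 2]{ren} states that, with probability $1-\delta$,
\begin{equation}\label{eq:source}
\widehat{\AUC}(w)-\AUC(w)\le O\left(\frac1{1-\pi}\left(\sqrt{\frac{\phi_n}{n}}+\sqrt{\frac{\phi_{n_+}}{n_+}}\right)\right).
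\end{equation}
Here $\phi_n=s\log(pn/s)+\log(1/\delta)$ for $s$-sparse vectors in $\R^p$, with similar expressions for group and exclusive sparsity. The factor $\log n$ can be removed by known methods \cite{clv08,clv21}, which give the order $\sqrt{s\log(ep/s)/\min(n,n_+)}$ when combined with the VC dimension of sparse halfspaces \cite{ag}. Three issues remain after this refinement:
\begin{itemize}
\item The constant is unknown. The practical question of how much is gained by taking $n$ larger than $n_+$ concerns a constant factor, so a bound on the order cannot settle it.
\item The bounds take a union over all supports. Supports can overlap heavily, so the union bound might be wasteful for some structures.
\item It is not known whether another estimator or another learner has a smaller error.
\end{itemize}

We address these issues for an arbitrary family of $M$ maximal supports, the largest of size $k$. Write $m=\min(n,n_+)$ and
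\begin{equation}\label{eq:v}
v_\pi=\frac{\pi}{12n}+\frac{\pi^2}{12n_+}+\frac{1-\pi}{4m},
\qquad\text{so that}\qquad v_1=\frac1{12}\Big(\frac1n+\frac1{n_+}\Big).
\end{equation}
Our contributions are as follows.
\begin{itemize}
\item We replace \eqref{eq:source} by a finite-sample bound with the explicit main term $(1-\pi)^{-1}\sqrt{2v_\pi\log(3M/\delta)}$. It also allows adversarial outliers (Theorem~\ref{thm:bound}).
\item For \emph{every} family of supports and all sample sizes, the minimax errors of estimation and of learning have order $\min\{1,(1-\pi)^{-1}\sqrt{(k+\log M)/m}\}$ (Theorem~\ref{thm:order}).
\item When $k=o(\log M)$ and the error tends to zero, the constants in both the main term and the outlier term are optimal among all estimators, again for every family. The main term is also the exact minimax excess risk of proper learners, which must output an element of $\cH$ (Theorem~\ref{thm:exact}(a),(b)). For ordinary sparsity, $k=o(\log M)$ just means $p/s\to\infty$.
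\item Proper learning is suboptimal. Among all learners, the exact constant has $v_1$ in place of $v_\pi$. It is approached by an aggregation rule that does not use $\pi$ (Theorem~\ref{thm:exact}(c)).
\end{itemize}

\section{Related Works}

We review earlier work on PU learning, AUC bounds, sparsity and aggregation.

\medskip\noindent{\bf Learning From PU Data}
The affine relation between the clean and the corrupted AUC appears in \cite{menon,ren}. Error bounds for PU and other weakly supervised forms of AUC optimization are given in \cite{ren,sakai,xie}. More recent work treats the sample complexity of PU classification \cite{mb} and partial AUC maximization \cite{kumagai}. To our knowledge, exact minimax constants for the AUC problem have not been obtained.

\medskip\noindent{\bf Generalization Bounds}
Agarwal et al.~\cite{agarwal} proved uniform bounds for the AUC by combinatorial arguments. The closest bounds to ours are those of Cl\'emen\c{c}on et al.~\cite{clv08,clv21}, whose use of the Hoeffding decomposition we follow. For one score and no mixture constraint, the variance bound $1/(4m)$ goes back to van Dantzig and to Birnbaum and Klose \cite{bk}, and the corresponding tail bound to Hoeffding \cite{hoeffding}. It is the case $\pi=0$ of \eqref{eq:v}. In classification, recent work gives tight orders for uniform convergence over halfspaces \cite{kl} and for agnostic learning \cite{mqz}.

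\medskip\noindent{\bf Structured Sparsity}
Measuring a sparsity model by its number of supports is standard in compressive sensing \cite{baraniuk}. Abramovich and Grinshtein \cite{ag} showed that $s$-sparse linear classifiers have VC dimension between $s\log_2(2p/s)$ and $2s\log_2(ep/s)$, and deduced the order of the minimax classification risk. An upper bound on the VC dimension under double sparsity is in \cite{lzy}. Our lower bounds use classical statistical tools: Assouad's method \cite{tsybakov}, local asymptotic normality \cite{vdv}, and priors just below the Gaussian detection threshold \cite{dj}. Lemma~\ref{lem:embed} makes these tools applicable to every family of supports.

\medskip\noindent{\bf Aggregation}
For losses such as the squared loss, aggregating predictors is known to beat selecting one \cite{jrt}. That effect comes from the curvature of the loss, which the AUC lacks. We instead use the energy-increment argument of weak regularity \cite{fk} and multicalibration \cite{hkrr}. The idea that a multicalibrated predictor competes with a whole class is taken from \cite{omni}. We use it to bound the variance of all nearly optimal scores around a common center.

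\section{Blind AUC Formulation with Structured Sparsity and Aggregation}

Section~\ref{sec:bauc} recalls the blind AUC and bounds its variance. Section~\ref{sec:sparse} defines the sparsity hypotheses and shows that each can imitate a product class of nearly the same size. Section~\ref{sec:agg} introduces the learners. Throughout, $C$ is a universal constant that may change between occurrences, $\mu g$ means $\int g\,d\mu$, and the usual measurability conventions for suprema apply.

\subsection{Blind AUC and Its Variance}\label{sec:bauc}

Let $\pi\in[0,1)$ and $q=1-\pi$. We observe independent i.i.d.\ samples of size $n_+$ from $P=\D_+$ and of size $n$ from $Q=\pi\D_+ +q\D_-$. Their empirical measures are $\hat P$ and $\hat Q$. For a score $f:\R^p\to\R$, put
\[
K_f(x,y)=\mathbf 1(f(x)>f(y))+\tfrac12\mathbf 1(f(x)=f(y)).
\]
The AUC, the blind AUC and the empirical blind AUC are
\[
\AUC(f)=(P\otimes\D_-)K_f,\qquad B(f)=(P\otimes Q)K_f,\qquad \hat B(f)=(\hat P\otimes\hat Q)K_f .
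\]
Since $K_f(x,y)+K_f(y,x)=1$, we have $B=q\,\AUC+\pi/2$. As in \cite{ren}, we set $\widehat\AUC=(\hat B-\pi/2)/q$. Ties get full credit in \cite{ren}. The two conventions agree when there are no ties, and half credit is needed for the affine identity when there are. We identify a vector $w$ with the score $w^\top x$.

Define the projections
\[
g_f(x)=\int K_f(x,y)\,dQ(y),\qquad h_f(y)=\int K_f(x,y)\,dP(x).
\]
Both are monotone functions of the score with values in $[0,1]$. If $\nu$ is a signed measure of total mass zero and $\varphi$ is monotone with values in an interval of length $b$, then integration over level sets gives
\begin{equation}\label{eq:layer}
\Big|\int\varphi(f)\,d\nu\Big|\le b\,\sup_H|\nu(H)|,
\end{equation}
where $H$ ranges over the sets $\{f>z\}$ and $\{f\ge z\}$. We also note from \eqref{eq:v} that, on $[0,1]$,
\begin{equation}\label{eq:vfacts}
-\frac1{4m}\le\frac{dv_\pi}{d\pi}\le0,\qquad \frac1{12m}\le v_\pi\le\frac1{4m}.
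\end{equation}

\begin{lemma}\label{lem:var}
Every score $f$ satisfies $\Var_P(g_f)/n_+ +\Var_Q(h_f)/n\le v_\pi$.
\end{lemma}

\begin{proof}
Give each point $x$ the randomized rank $P(f<f(x))+\omega P(f=f(x))$, with $\omega$ independent and uniform on $[0,1]$. Under $P$ the rank is a uniform variable $U$. Under $\D_-$ it is a variable $Z\in[0,1]$ with some distribution function $F$; take $Z$ independent of $U$. Now $1-h_f$ is the conditional expectation of the rank given the point, and $g_f$ is $P$-a.s.\ the conditional expectation of $\pi U+qF(U)$. Also $\operatorname{Cov}(U,F(U))=\frac12\E[Z(1-Z)]$. Jensen's inequality therefore gives
\begin{align*}
\Var_Q(h_f)&\le\pi/12+X,& X&=q\Var Z+\pi q(\E Z-\tfrac12)^2,\\
\Var_P(g_f)&\le\pi^2/12+Y,& Y&=q^2\Var F(U)+\pi q\,\E[Z(1-Z)].
\end{align*}
Both $X$ and $Y$ are nonnegative. Using $\E[Z(1-Z)]=\frac14-\Var Z-(\E Z-\frac12)^2$, we get
\[
X+Y=\pi q/4+q^2\big(\Var Z+\Var F(U)\big).
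\]
The variables $1-Z$ and $F(U)$ are the conditional expectations of $\mathbf 1(Z\le U)$ given $Z$ and given $U$. By orthogonality their variances sum to at most $\Var\mathbf 1(Z\le U)\le\frac14$. Hence $X+Y\le q/4$, and $X/n+Y/n_+\le q/(4m)$.
\end{proof}

The same randomized rank shows that, for every probability measure $\mu$,
\begin{equation}\label{eq:twelfth}
\int\Big(\int\big(K_f(x,y)-\tfrac12\big)\,d\mu(y)\Big)^2d\mu(x)\le\frac1{12}.
\end{equation}

\subsection{Sparsity Hypotheses}\label{sec:sparse}

Let $\cS$ be a nonempty family of nonempty subsets of $\{1,\dots,p\}$, none containing another. Define
\[
\cH=\{w\in\R^p:\operatorname{supp}(w)\subseteq S\text{ for some }S\in\cS\},\qquad M=|\cS|,\qquad k=\max_{S\in\cS}|S|.
\]
The three hypotheses of \cite{ren} are special cases, with $\mathcal G$ a partition of the features into groups:
\begin{center}
\begin{tabular}{l|l|l}
Hypothesis & $k$ & $M$\\\hline
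at most $s$ features & $s$ & $\binom ps$\\[2pt]
at most $s$ groups & total size of the $s$ largest groups & $\binom{|\mathcal G|}{s}$\\[2pt]
at most $s_G$ features in each group $G$ & $\sum_G s_G$ & $\prod_G\binom{|G|}{s_G}$
\end{tabular}
\end{center}

The next lemma says that choosing a support can imitate independent choices whose total entropy is almost $\log M$, however the supports overlap.

\begin{lemma}\label{lem:embed}
Let $A\subset\R^c$ be finite with $|A|\ge2$, let $\eps\in(0,1)$, and put $C_0=2+\log(2|A|/\eps^2)$. Suppose $(1-\eps)\log M>C_0k$. Then there are an integer $N$ with
\[
(1-\eps)\log M-C_0k\le N\log|A|\le\log M,
\]
a linear map $T:\R^p\to(\R^c)^N$, and vectors $w_\alpha\in\cH$ for $\alpha\in A^N$, such that $Tw_\alpha\in A^N$ and, for uniformly distributed $\alpha$,
\begin{equation}\label{eq:miss}
\E\,\#\{i:(Tw_\alpha)_i\ne\alpha_i\}\le\eps N .
\end{equation}
\end{lemma}

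\begin{proof}
At least $M/k$ supports have a common size $r\le k$. Following Erd\H{o}s and Kleitman \cite{ek}, assign the features at random to parts $V_1,\dots,V_r$. A given $r$-set meets every part with probability $r!/r^r\ge e^{-r}$. So for some partition there is a set $E_r\subseteq V_1\times\dots\times V_r$ of supports with $|E_r|\ge Me^{-2k}$.

We extract a tree from $E_r$. Given $E_j\subseteq V_1\times\dots\times V_j$, let $N_b$ be the number of prefixes of length $j-1$ that have at least $b$ extensions in $E_j$. Since $\sum_{b\ge1}N_b=|E_j|$ and $\sum_{b\ge1}b^{-1-\eps}\le2/\eps$, some $b_j\ge1$ satisfies
\[
N_{b_j}\ge(\eps/2)\,b_j^{-1-\eps}|E_j|.
\]
Let $E_{j-1}$ consist of these $N_{b_j}$ prefixes, and continue down to $|E_0|=1$. Multiplying the inequalities, and using also $|E_j|\ge b_j|E_{j-1}|$, we obtain
\[
(1-\eps)\log M-k\big(2+\log(2/\eps)\big)\le\sum_j\log b_j\le\log M .
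\]
Let $d_j\ge0$ be the largest integer with $|A|^{d_j}\le\max(1,\eps b_j)$. Then $\log b_j-\log(|A|/\eps)\le d_j\log|A|\le\log b_j$, so $N=\sum_jd_j$ obeys the stated bounds.

Allot $d_j$ of the $N$ blocks to level $j$. Give every feature in $V_j$ an independent uniform label in $A^{d_j}$. Its column in $T$ equals this label on the blocks of level $j$ and is zero elsewhere. Given $\alpha$, walk from $E_0$ to $E_r$. At level $j$, take the first extension whose label agrees with $\alpha$ on the blocks of that level, or the first extension if none agrees. Let $w_\alpha$ be the indicator vector of the support reached. Then $Tw_\alpha\in A^N$.

The prefix reached before level $j$ does not depend on the labels in $V_j$. If $d_j\ge1$, the probability that no extension agrees is thus at most $(1-|A|^{-d_j})^{b_j}\le e^{-1/\eps}\le\eps$. So \eqref{eq:miss} holds on average over the labels, and hence for some choice of them.
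\end{proof}

\subsection{Blind AUC Maximization with Aggregation}\label{sec:agg}

By a \emph{halfspace} we mean a set $\{w^\top x>z\}$ or $\{w^\top x\ge z\}$ with $w\in\cH$. Let $\cF_L$ be the set of scores that are constant on each cell of a partition generated by at most $L$ halfspaces. Fix $\gamma\in(0,1)$ and put $\rho=\gamma^3/3$ and $L=\lceil4/\rho^2\rceil$. Let $\hat w$ and $\tilde f$ maximize $\hat B$ over $\cH$ and over $\cF_L$, respectively. They exist because $\hat B$ takes finitely many values. The aggregation rule is
\begin{equation}\label{eq:rule}
\hat f_\gamma=\begin{cases}\tilde f&\text{if }\hat B(\tilde f)\ge\hat B(\hat w)+\rho/2,\\ \hat w&\text{otherwise.}\end{cases}
\end{equation}

The rule rests on a dichotomy. Either some aggregate clearly beats $\cH$, or the nearly optimal elements of $\cH$ share a common part of their sampling error, which cancels when they are compared.

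\begin{lemma}\label{lem:reg}
For all $P,Q$ there are $\eta\in\cF_L$ and functions $g,h:\R^p\to[0,1]$ such that every $w\in\cH$ with $B(w)\ge B(\eta)-\rho$ satisfies
\[
P(g_w-g)^2\le\tfrac1{12}+20\gamma,\qquad Q(h_w-h)^2\le\tfrac1{12}+20\gamma .
\]
\end{lemma}

\begin{proof}
We first construct $\eta$. Let $\Lambda=(P+Q)/2$ and $\eta^*=dP/d(2\Lambda)\in[0,1]$. For a finite partition, let $\eta$ be the conditional expectation of $\eta^*$ under $\Lambda$, and set $\tilde P=2\eta\Lambda$ and $\tilde Q=2(1-\eta)\Lambda$. These probability measures agree with $P$ and $Q$ on every cell, and $Q-\tilde Q=\tilde P-P$. We want
\begin{equation}\label{eq:regular}
|(P-\tilde P)(U\cap H)|\le\rho\quad\text{for every union of cells $U$ and every halfspace $H$.}
\end{equation}
Start from the trivial partition, and refine it by $H$ whenever \eqref{eq:regular} fails. The new conditional expectation $\eta'$ satisfies $|\int_{U\cap H}2(\eta'-\eta)\,d\Lambda|>\rho$. Hence $\Lambda\eta'^2-\Lambda\eta^2=\Lambda(\eta'-\eta)^2>\rho^2/4$. The process stops within $L$ steps, so the final $\eta$ lies in $\cF_L$.

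Next we construct the center. Put $f_0=\lfloor(\eta+z)/\gamma\rfloor$ and call its level sets \emph{bins}. There are at most $1/\gamma+2$ bins. For $z$ uniform on $[0,\gamma)$, a pair with $|\eta(x)-\eta(y)|\le\gamma^2$ falls in different bins with probability at most $\gamma$. Fix $z$ so that such separated pairs have $\Lambda\otimes\Lambda$-mass at most $\gamma$. Take $g=g_{f_0}$ and $h=h_{f_0}$.

Now let $B(w)\ge B(\eta)-\rho$, and consider pairs in different bins. The blind AUC of $(\tilde P,\tilde Q)$ is
\[
\tilde B(f)=\tfrac12+2\iint(\eta(x)-\eta(y))\big(K_f(x,y)-\tfrac12\big)\,d\Lambda(x)\,d\Lambda(y),
\]
because $K_f-\frac12$ is antisymmetric. We have $\tilde B(\eta)=B(\eta)$, while $|\tilde B(w)-B(w)|\le2\rho$ by \eqref{eq:layer} and \eqref{eq:regular}. Consequently
\[
2\iint|\eta(x)-\eta(y)|\,|K_\eta-K_w|\,d\Lambda\,d\Lambda=\tilde B(\eta)-\tilde B(w)\le3\rho=\gamma^3 .
\]
On pairs in different bins, $K_\eta=K_{f_0}$. Splitting them according to whether $|\eta(x)-\eta(y)|\le\gamma^2$ shows that the integral of $|K_w-K_{f_0}|$ over these pairs is at most $3\gamma/2$. Since $P\otimes Q\le4\Lambda\otimes\Lambda$, for $x$ in a bin $U$ we can write
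\begin{equation}\label{eq:within}
g_w(x)-g(x)=\int_U\big(K_w(x,y)-\tfrac12\big)\,dQ(y)+e(x),\qquad P|e|\le6\gamma .
\end{equation}

It remains to treat pairs within a bin. Ignore null bins, and let $\Lambda_U$ be $\Lambda$ conditioned on $U$. As $\eta$ varies by at most $\gamma$ on $U$, \eqref{eq:regular} gives
\[
|P(U\cap H)-P(U)\Lambda_U(H)|\le\eps_U:=\rho+2\gamma\Lambda(U)
\]
for all halfspaces $H$, and the same holds for $Q$. Note that $\sum_U\eps_U\le3\gamma$. Let $r_U(x)=\int(K_w(x,y)-\frac12)\,d\Lambda_U(y)$. By \eqref{eq:layer}, the integral in \eqref{eq:within} is within $\eps_U$ of $Q(U)r_U(x)$. Since $|g_w-g|$ and $|r_U|$ are at most $1$, it follows that
\[
(g_w-g)^2\le r_U^2+2\eps_U+2|e|\quad\text{on }U.
\]
The function $r_U^2$ is a sum of two monotone functions of $w^\top x$ with values in $[0,\frac14]$. Thus \eqref{eq:layer} and \eqref{eq:twelfth} give $\int_Ur_U^2\,dP\le P(U)/12+\eps_U/2$. Summing over the bins yields
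\[
P(g_w-g)^2\le\tfrac1{12}+\tfrac32\gamma+6\gamma+12\gamma\le\tfrac1{12}+20\gamma .
\]
The bound for $h_w$ follows in the same way, integrating over $x$ first.
\end{proof}

\section{Theoretical Guarantee}

We first prove the generalization bound, and then show that its order and its constant are optimal.

\begin{theorem}\label{thm:bound}
Suppose an adversary may replace up to $t\ge0$ positive samples after seeing the data. Let $\delta\in(0,1)$ and $\ell=\log(3M/\delta)$. With probability at least $1-\delta$,
\[
\sup_{w\in\cH}\big|\widehat\AUC(w)-\AUC(w)\big|\le\frac1{1-\pi}\left(\sqrt{2v_\pi\ell}+\frac t{n_+}+C\sqrt{\frac km}+\frac{C\ell}m\right).
\]
\end{theorem}

\begin{proof}
Besides McDiarmid's inequality, we use two published facts.
\begin{itemize}
\item[(i)] For a class of sets of VC dimension $d\ge1$ and $n$ i.i.d.\ samples, the largest difference between empirical and true probabilities has mean at most $C\sqrt{d/n}$. It exceeds its mean by more than $\sqrt{\ell/(2n)}$ with probability at most $e^{-\ell}$ \cite{blm}.
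\item[(ii)] Let $Z$ be a supremum of sums of centered functions of independent variables, with all summands bounded by $b$ in absolute value and all sums of variance at most $u$. Then $\Pr(Z\ge\E Z+x)\le\exp(-x^2/(2u+4b\,\E Z+3bx))$ \cite[Theorem 1.1]{kr}. In particular, $Z\le\sqrt{2u\ell}+2\E Z+4b\ell$ with probability at least $1-e^{-\ell}$.
\end{itemize}

Replacing $t$ positive samples changes $\hat B$ by at most $t/n_+$, so assume $t=0$. We prove a centered inequality that will be used again. Fix $\cW\subseteq\cH$, functions $g,h$ with values in $[0,1]$, and $u$ such that
\[
\Var_P(g_w-g)/n_+ +\Var_Q(h_w-h)/n\le u\quad\text{for all }w\in\cW .
\]
Write $\Delta(w)=\hat B(w)-B(w)$ and $\Delta_0=(\hat P-P)g+(\hat Q-Q)h$. We claim that, with probability at least $1-\delta$,
\begin{equation}\label{eq:centered}
\sup_{w\in\cW}|\Delta(w)-\Delta_0|\le\sqrt{2u\ell}+C\sqrt{k/m}+C\ell/m .
\end{equation}
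By Lemma~\ref{lem:var}, the theorem is the case $\cW=\cH$, $g=h=0$, $u=v_\pi$.

The claim is trivial if $\ell>m$, so let $\ell\le m$. The Hoeffding decomposition reads
\[
\Delta(w)-\Delta_0=\big[(\hat P-P)(g_w-g)+(\hat Q-Q)(h_w-h)\big]+(\hat P-P)\psi_w,
\]
where $\psi_w(x)=\int K_w(x,y)\,d(\hat Q-Q)(y)$. Fix $S\in\cS$. Let $Z$ and $Z'$ be the suprema of the absolute values of the bracket and of the last term, over $w\in\cW$ supported in $S$. Let $D_P=\sup_H|(\hat P-P)(H)|$ over halfspaces on the coordinates $S$, and define $D_Q$ likewise. These halfspaces have VC dimension at most $k+1$.

By \eqref{eq:layer} and (i), $\E Z\le\E D_P+\E D_Q+\E|\Delta_0|\le C\sqrt{k/m}$. So (ii), with $b=2/m$, bounds $Z$ by the right side of \eqref{eq:centered}, except with probability $e^{-\ell}$.

By \eqref{eq:layer} again, $|\psi_w|\le D_Q$ and $Z'\le2D_P$. Given the unlabeled sample, changing one positive sample changes $Z'$ by at most $2D_Q/n_+$. McDiarmid's inequality and (i) give, except with probability $2e^{-\ell}$,
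\[
Z'\le2\E D_P+D_Q\sqrt{2\ell/n_+}\le C\sqrt{k/m}+C\sqrt{(k+\ell)\ell}/m\le C\sqrt{k/m}+C\ell/m .
\]
A union bound over the $M$ supports proves \eqref{eq:centered}.
\end{proof}

Integrating \eqref{eq:centered} over $\delta$ and applying Jensen's inequality gives
\begin{equation}\label{eq:mean}
\E\sup_{w\in\cW}|\Delta(w)-\Delta_0|\le\sqrt{2u\log(3eM)}+C\sqrt{k/m}+C\log(3eM)/m .
\end{equation}

To discuss optimality, let $\AUC^*=\sup_{w\in\cH}\AUC(w)$ and define
\begin{align*}
\Eest(t)&=\inf_{\tilde A}\ \sup\ \E\sup_{w\in\cH}|\tilde A(w)-\AUC(w)|,\\
\Eprop&=\inf_{\tilde w\in\cH}\ \sup\ \E[\AUC^*-\AUC(\tilde w)],\qquad
\Eany=\inf_{\hat f}\ \sup\ \E[\AUC^*-\AUC(\hat f)].
\end{align*}
The infima range over all estimators, all learners with output in $\cH$, and all learners with an arbitrary score as output. These may be randomized and may know $\pi$. The unmarked suprema range over all pairs $(\D_+,\D_-)$, and in $\Eest(t)$ also over adversaries that replace at most $t$ positive samples. Approximately maximizing an estimator shows that $\Eany\le\Eprop\le2\Eest(0)$.

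In the lower bounds we construct distributions of a latent point $y\in(\R^c)^N$ and take $x=T^\top y$ as the feature vector, so that $w^\top x=\langle Tw,y\rangle$. We let procedures observe and score $y$ itself, which can only help them.

\begin{theorem}\label{thm:order}
For every family $\cS$ and all $n,n_+,\pi$, each of $\Eest(0)$, $\Eprop$ and $\Eany$ lies within universal constant factors of
\[
\min\left\{1,\ \frac1{1-\pi}\sqrt{\frac{k+\log M}m}\right\}.
\]
\end{theorem}

\begin{proof}
The upper bounds follow from \eqref{eq:mean} and the trivial bound $1$. It remains to bound $\Eany$ from below.

Take $A=\{\pm1\}$ and $\eps=1/8$. If $\log M\ge4C_0k$, apply Lemma~\ref{lem:embed}. Otherwise let $N=k$, let $T$ be the restriction to a largest support, and let $w_\alpha$ equal $\alpha$ on that support. In both cases \eqref{eq:miss} holds and $N\ge(k+\log M)/C$.

Let $\alpha$ be uniform on $\{\pm1\}^N$, and let $\nu_z$ give mass $(1\pm z\alpha_i)/(2N)$ to the latent point $\pm e_i$. Put $\zeta=\frac18\min\{1,q^{-1}\sqrt{N/m}\}$ and
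\[
(\D_+,\D_-)=\begin{cases}(\nu_0,\nu_{-\zeta})&\text{if }n\le n_+,\\(\nu_{q\zeta},\nu_{-\pi\zeta})&\text{if }n>n_+.\end{cases}
\]
In either case, one sample has size $m$ and law $\nu_{\pm q\zeta}$, and the other has law $\nu_0$. With $r_f(y)=\int K_f(y,y')\,d\nu_0(y')$, direct calculation gives
\[
\AUC(f)=\frac12+\frac\zeta{2N}\sum_i\alpha_id_i(f),\qquad d_i(f)=r_f(e_i)-r_f(-e_i)\in[-1,1].
\]
Since $d_i(w_\alpha)=(Tw_\alpha)_i/2$, \eqref{eq:miss} implies $\E\,\AUC^*\ge\frac12+3\zeta/16$.

When $\alpha_i$ is flipped, the Kullback--Leibler divergence between the two laws of the data is at most $m$ times the $\chi^2$-divergence for one observation. It is therefore at most
\[
\frac{4m(q\zeta)^2}{N(1-(q\zeta)^2)}\le\frac4{63}.
\]
By Pinsker's inequality, the total variation distance is below $1/4$. Hence every learner has $\E[\alpha_id_i(\hat f)]\le1/4$ and $\E\,\AUC(\hat f)\le\frac12+\zeta/8$. This gives $\Eany\ge\zeta/16$.
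\end{proof}

We now come to the main result. The symbol $\sim$ means that the ratio tends to one.

\begin{theorem}\label{thm:exact}
Consider any sequence of problems $(\cS,n,n_+,\pi,t)$ along which
\[
k=o(\log M),\qquad\log M=o\big((1-\pi)^2m\big),\qquad t=o\big((1-\pi)n_+\big).
\]
\begin{itemize}
\item[(a)] $\Eest(t)\sim(1-\pi)^{-1}\big(\sqrt{2v_\pi\log M}+t/n_+\big)$, and $\widehat\AUC$ attains this value.
\item[(b)] $\Eprop\sim(1-\pi)^{-1}\sqrt{2v_\pi\log M}$, and $\hat w$ attains this value.
\item[(c)] $\Eany\sim(1-\pi)^{-1}\sqrt{2v_1\log M}$. For each fixed $\gamma$, the rule \eqref{eq:rule} attains this value within a factor $\sqrt{1+240\gamma}+o(1)$.
\end{itemize}
\end{theorem}

\begin{proof}
{\bf Upper bounds.}
The assumptions force $M\to\infty$ and $m\to\infty$. For $u\ge1/(12m)$, the right side of \eqref{eq:mean} is $(1+o(1))\sqrt{2u\log M}$. Taking $u=v_\pi$ and adding $t/n_+$ gives the upper bound in (a). For (b), every fixed $w\in\cH$ has $B(w)=\E\hat B(w)\le\E\hat B(\hat w)$, so $B(w)-\E B(\hat w)\le\E\sup_{\cH}|\Delta|$.

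For (c), the level sets of scores in $\cF_L\cup\cH$ are Boolean combinations of $L$ halfspaces. By Sauer's lemma, they cut at most $2^{2^L}\big(M(ed/(k+1))^{k+1}\big)^L$ subsets from $d\ge k+1$ points. Their VC dimension is thus $O_L(k+\log M)=o(m)$. By \eqref{eq:layer} and fact (i), the event
\[
|\hat B(f)-B(f)|\le\rho/4\quad\text{for all }f\in\cF_L\cup\cH
\]
eventually fails with probability at most $2e^{-\rho^2m/C}=o(m^{-1/2})$.

Take $\eta,g,h$ from Lemma~\ref{lem:reg}, and let $\cW=\{w\in\cH:B(w)\ge B(\eta)-\rho\}$. This set is not random. If it is nonempty, fix $w^*\in\cW$ with $B(w^*)\ge\sup_\cH B-1/m$. On the event above there are two cases. If the rule outputs $\tilde f$, then $B(\tilde f)\ge\hat B(\hat w)+\rho/4\ge\sup_\cH B$, so the excess risk is nonpositive. Otherwise $\hat B(\hat w)>\hat B(\eta)-\rho/2$, so $\hat w\in\cW$, and
\[
B(w^*)-B(\hat w)\le\Delta(\hat w)-\Delta(w^*)\le\sup_{\cW}|\Delta-\Delta_0|+|\Delta_0|+|\Delta(w^*)| .
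\]
The last two terms have mean $O(m^{-1/2})$. By Lemma~\ref{lem:reg}, \eqref{eq:mean} applies to the first with $u=(1+240\gamma)v_1$. This proves the claim about \eqref{eq:rule}. As $\gamma$ is arbitrary, the upper bound in (c) follows.

\medskip\noindent{\bf Distributions for the lower bounds.}
Fix $\eps\in(0,1/20)$. For an integer $c$, put
\[
A=\{\pm e_1,\dots,\pm e_c\},\qquad\kappa=(1-\eps)\sqrt{2\log(2c)} .
\]
Consider guessing $\vartheta$, uniform on a set $\Theta$, from $\kappa\vartheta+Z$ with $Z\sim N(0,I_c)$. For $\Theta=A$, the best success probability is at most $\Pr(\kappa+Z_1\ge\max_{j\ge2}|Z_j|)$. For $\Theta=\{\pm1\}^c$, it is $\Pr(Z_1\le\kappa)^c$. Both tend to zero as $c\to\infty$. Fix $c$ so that both are below $\eps^2$. From now on, implicit constants may depend on $\eps$ and $c$.

Take $N,T,w_\alpha$ from Lemma~\ref{lem:embed}. Let $\bar\pi=\pi+\eps q$ for (a) and (b), and $\bar\pi=1$ for (c). Put
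\[
\Gamma=\kappa\sqrt{Nv_{\bar\pi}},\qquad\lambda=\frac{\Gamma}{2v_{\bar\pi}} .
\]
By Lemma~\ref{lem:embed} and \eqref{eq:vfacts},
\begin{equation}\label{eq:Gamma}
\Gamma^2\ge\big((1-\eps)^3-o(1)\big)\,2v_{\bar\pi}\log M,\qquad\Gamma=o(q),\qquad v_{\pi+\eps q}\ge(1-3\eps)v_\pi .
\end{equation}

For $\theta\in([-1,1]^c)^N$ we define $P_\theta$ and $Q_\theta$. The latent point equals $R\xi$ in one uniformly chosen block $i$ and is zero elsewhere, where $R>0$ is independent of $i$ and $\xi\in\{\pm1\}^c$. Under $P_\theta$, $R$ is uniform on $[1,2]$. Under $Q_\theta$, it has this law with probability $\bar\pi$. With the remaining probability, it is uniform on $[0,1]$ if $n_+\le n$, and on $[2,3]$ if $n_+>n$. Let $F_P,F_Q$ be the two distribution functions of $R$. The pair $(\E_PF_Q(R)^2,\E_QF_P(R)^2)$ equals $(1-\bar\pi+\bar\pi^2/3,\ \bar\pi/3)$ in the first case and $(\bar\pi^2/3,\ 1-\bar\pi+\bar\pi/3)$ in the second. In both,
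\begin{equation}\label{eq:4v}
\frac{\E_PF_Q(R)^2}{n_+}+\frac{\E_QF_P(R)^2}n=4v_{\bar\pi}.
\end{equation}
Given $(i,R)$, the signs $\xi_j$ are independent with means $\tau\theta_{ij}$, where
\[
\tau=\lambda F_Q(R)/n_+\ \text{ under }P_\theta,\qquad\tau=-\lambda F_P(R)/n\ \text{ under }Q_\theta .
\]
We have $|\tau|\le\lambda/m\le6\Gamma$. The densities of $P_\theta,Q_\theta$ with respect to $P_0,Q_0$ are thus $\prod_j(1+\tau\theta_{ij}\xi_j)=1+o(q)$. Since $Q_0\ge(\pi+\eps q)P_0$, eventually $Q_\theta\ge\pi P_\theta$ for all $\theta$. So $\D_-=(Q_\theta-\pi P_\theta)/q$ defines a valid PU problem.

Write $B_\theta$ for its blind AUC. Both $P_0$ and $Q_0$ are symmetric under $y\mapsto-y$, so $B_0(w)=\frac12$ for every linear score. If $\bar\pi=1$, then $P_0=Q_0$, and $B_0(f)=\frac12$ for \emph{every} score. If $Tw\in A^N$, the score of a point is $\pm R$, and its sign has conditional mean $\tau\langle(Tw)_i,\theta_i\rangle$. The order of two such scores is decided by the sign of the one with the larger $R$. Hence \eqref{eq:4v} gives
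\begin{equation}\label{eq:linear}
B_\theta(w)=\frac12+\frac\lambda2\cdot4v_{\bar\pi}\cdot\frac{\langle Tw,\theta\rangle}N=\frac12+\frac\Gamma N\langle Tw,\theta\rangle .
\end{equation}

\medskip\noindent{\bf The blocks cannot be recovered.}
Let $\theta$ be uniform on $\Theta^N$, with $\Theta=A$ or $\Theta=\{\pm1\}^c$. The likelihood ratio against $\theta=0$ is $\prod_i\mathcal L_i(\theta_i)$, where
\[
\mathcal L_i(\vartheta)=\prod_{l}\prod_{j=1}^c(1+\tau_l\vartheta_j\xi_{lj})
\]
and $l$ runs over the observations in block $i$ from both samples. Let $p_i$ be the largest posterior probability of a value of $\theta_i$. Under $\theta=0$, given all block indices and magnitudes, the factors $\mathcal L_i$ are independent with mean one. Therefore $\E p_i=|\Theta|^{-1}\E_0\max_\vartheta\mathcal L_i(\vartheta)$, which is the same for all $i$.

Under $\theta=0$, \eqref{eq:4v} shows that $\sum_l\tau_l^2$ has mean $4\lambda^2v_{\bar\pi}/N=\kappa^2$. Its variance is at most $36\Gamma^2\kappa^2\to0$. By Lindeberg's theorem, $\sum_l\tau_l\xi_l$ converges in law to $\kappa Z$. Expanding the logarithm gives, jointly over $\vartheta\in\Theta$,
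\[
\log\mathcal L_i(\vartheta)\ \xrightarrow{d}\ \kappa\langle\vartheta,Z\rangle-\kappa^2\|\vartheta\|^2/2 .
\]
Moreover $\E_0\mathcal L_i(\vartheta)^2\le\exp(O(\kappa^2))$, so the likelihood ratios are uniformly integrable. Thus $\E p_i$ converges to the Gaussian success probability, and eventually
\begin{equation}\label{eq:post}
\E p_i\le\eps^2\quad\text{for all }i.
\end{equation}

\medskip\noindent{\bf Lower bounds in (b) and (c).}
Take $\Theta=A$. By \eqref{eq:miss} and \eqref{eq:linear}, $\E B_\theta(w_\theta)\ge\frac12+(1-2\eps)\Gamma$. The densities are now $1+\tau\langle\theta_i,\xi\rangle$. Hence, uniformly over all scores $f$,
\[
B_\theta(f)=B_0(f)+\frac1N\sum_i\langle\beta_i(f),\theta_i\rangle+O(\Gamma^2),\qquad
\beta_i(f)=\E_{P_0}[g_f\tau\xi\mid i]+\E_{Q_0}[h_f\tau\xi\mid i],
\]
where $g_f,h_f$ are computed from $(P_0,Q_0)$. The $\xi_j$ are orthonormal under both laws, so Bessel's inequality gives $\|\beta_i(f)\|\le12\Gamma$. The squared norm of $\E[\theta_i\mid\text{data}]$ is at most the sum of the squared posterior probabilities, hence at most $p_i$. By \eqref{eq:post}, every learner has $\E\langle\beta_i(\hat f),\theta_i\rangle\le12\eps\Gamma$.

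In both (b) and (c), every permitted output has $B_0(\hat f)=\frac12$. The expected excess AUC is therefore at least $(1-14\eps-o(1))\Gamma/q$. Applying \eqref{eq:Gamma} and letting $\eps\to0$ proves both lower bounds.

\medskip\noindent{\bf Lower bound in (a) without outliers.}
Take $\Theta=\{\pm1\}^c$, and let $\theta'$ be a draw from the posterior, independent of $\theta$ given the data. Then $(\theta,\text{data})$ and $(\theta',\text{data})$ have the same law, and $\Pr(\theta_i=\theta_i')\le\eps^2$ by \eqref{eq:post}. Choose $\alpha_i$ uniformly among the maximizers of $\langle\,\cdot\,,\theta_i-\theta_i'\rangle$ over $A$, breaking ties independently across blocks. The maximum is $2$ unless $\theta_i=\theta_i'$.

The latent experiment is invariant under signed permutations of the coordinates in each block separately. These act transitively on $A^N$, so $\alpha$ is uniform. Each block with $(Tw_\alpha)_i\ne\alpha_i$ loses at most $4$, so \eqref{eq:miss} and \eqref{eq:linear} give
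\begin{equation}\label{eq:gap}
\E[B_\theta(w_\alpha)-B_{\theta'}(w_\alpha)]\ge(2-2\eps^2-4\eps)\Gamma\ge(2-6\eps)\Gamma .
\end{equation}
For any estimator of $B$, the uniform errors with respect to $B_\theta$ and $B_{\theta'}$ have the same mean, and their sum is at least $B_\theta(w_\alpha)-B_{\theta'}(w_\alpha)$. Thus $\Eest(0)\ge(1-3\eps)\Gamma/q$.

\medskip\noindent{\bf Lower bound in (a) with outliers.}
If $t$ is bounded, then $t/n_+$ is negligible and $\Eest(t)\ge\Eest(0)$ suffices. Passing to subsequences, we may assume $t\to\infty$. Put $\omega=(1-\eps)t/n_+$. Apply Lemma~\ref{lem:embed} to $A\times\{1\}$ in place of $A$, and set the extra coordinates of the latent points above to zero. Let $y_0$ have value $4$ in the extra coordinate of the first block and be zero elsewhere. Every $w_\alpha$ gives $y_0$ the score $4$. For $\sigma=\pm1$, use the positive and unlabeled laws
\[
(1-2\omega)P_\theta+2\omega\delta_{\sigma y_0},\qquad(1-4\omega)Q_\theta+2\omega(\delta_{y_0}+\delta_{-y_0}).
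\]
They form a valid PU problem because $\omega=o(q)$. Their blind AUC satisfies
\[
B_{\theta,\sigma}(w_\alpha)-\tfrac12=(1-2\omega)(1-4\omega)\big(B_\theta(w_\alpha)-\tfrac12\big)+\sigma\omega(1-2\omega).
\]

Let the adversary negate each positive copy of $\sigma y_0$ with probability $\frac12$, ignoring the budget for now. The resulting data can be simulated from samples of $P_\theta$ and $Q_\theta$ without knowing $\theta$ or $\sigma$. We may therefore compare a single estimate with both $B_{\theta,+}$ and $B_{\theta',-}$, as above. By \eqref{eq:gap}, their difference at $w_\alpha$ has mean at least $(1-o(1))((2-6\eps)\Gamma+2\omega)$. This difference never exceeds $2(\Gamma+\omega)$, so it still bounds the sum of the two errors from below when each is truncated at $2(\Gamma+\omega)$.

The number of negations is binomial with mean $(1-\eps)t$, so it exceeds $t$ with probability $o(1)$. Stopping the adversary at $t$ changes the mean truncated errors by $o(\Gamma+\omega)$. Hence $q\,\Eest(t)\ge(1-o(1))((1-3\eps)\Gamma+\omega)$. Applying \eqref{eq:Gamma} and letting $\eps\to0$ completes the proof.
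\end{proof}

These theorems have several consequences.
\begin{itemize}
\item For ordinary sparsity with $p/s\to\infty$, we have $\log M\sim s\log(p/s)$. In the regime of Theorem~\ref{thm:exact}, the worst-case mean of the supremum of the left side of \eqref{eq:source} is asymptotic to $(1-\pi)^{-1}\sqrt{2v_\pi s\log(p/s)}$. The one-sided and two-sided suprema coincide because $\Delta(-w)=-\Delta(w)$.
\item A sparsity structure affects the order of the error only through $k+\log M$, and the leading term only through $\log M$ when $k=o(\log M)$. No pattern of overlaps improves on the union bound. Comparisons between sparsity hypotheses, made in \cite{ren} through upper bounds, can now be made through the errors themselves.
\item We have $1+(1-\pi)^2/2\le v_\pi/v_1\le3$, and the ratio approaches $3$ as $\pi\to0$ and $n/n_+\to\infty$. Aggregation thus saves up to a factor of three in sample size when positives are rare and unlabeled samples are plentiful.
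\item This gap comes from misspecification. If $\cH$ contains a score that maximizes the AUC among all scores, then $B(\eta)\le\sup_\cH B$. On the event used in the proof of (c), we then always have $\hat w\in\cW$. So $\hat w$ itself obeys the upper bound with $v_1$.
\item The outlier model of \cite{ren} shifts the scores of at most $t$ positive samples. This also changes $\hat B$ by at most $t/n_+$, so Theorem~\ref{thm:bound} holds uniformly over those shifts.
\end{itemize}

\section{Numerical Comparison}

Table~\ref{tab} evaluates the variance factors; it involves no simulation. The first two rows are the factors in the classical tail bounds for a single score. Ren et al.\ observed that additional unlabeled samples help little once $n$ exceeds $n_+$. For proper learners, Theorem~\ref{thm:exact} quantifies this: at $\pi=0.1$, passing from $n=n_+$ to $n=\infty$ lowers the leading worst-case error by only $1.8\%$. With aggregation, the same change halves the variance factor and lowers the error by $29\%$.

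\begin{table}[h]
\centering
\caption{Variance factors multiplied by $12n_+$.}\label{tab}
\begin{tabular}{l|ccccc}
\hline
$n/n_+$ & $1/2$ & $1$ & $2$ & $5$ & $\infty$\\\hline\hline
$\frac14(1/n+1/n_+)$ \cite{agarwal} & 9.00 & 6.00 & 4.50 & 3.60 & 3.00\\
$1/(4m)$ \cite{hoeffding} & 6.00 & 3.00 & 3.00 & 3.00 & 3.00\\\hline
$v_\pi$, $\pi=0.1$ & 5.61 & 2.81 & 2.76 & 2.73 & 2.71\\
$v_\pi$, $\pi=0.5$ & 4.25 & 2.25 & 2.00 & 1.85 & 1.75\\
$v_1$ (aggregation) & 3.00 & 2.00 & 1.50 & 1.20 & 1.00\\\hline
\end{tabular}
\end{table}

\section{Conclusion}

We determined the minimax error of AUC estimation and maximization from PU data for every structured sparsity hypothesis. The order is known for all parameters, and the leading constant when $k=o(\log M)$ and the error tends to zero. In that regime, the empirical blind AUC gives an optimal estimator and an optimal proper learner, while aggregation achieves a smaller constant that is optimal among all learners. We have not determined the constant when $k$ is comparable to $\log M$ or larger. The results are also purely statistical: the learners use exact maximization, and the number $L$ of aggregated halfspaces is large, although it does not depend on the dimension or the sample sizes.

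\begin{thebibliography}{99}
\small
\bibitem{ag} F.~Abramovich and V.~Grinshtein. High-dimensional classification by sparse logistic regression. \emph{IEEE Trans. Inform. Theory}, 2019.
\bibitem{agarwal} S.~Agarwal, T.~Graepel, R.~Herbrich, S.~Har-Peled, and D.~Roth. Generalization bounds for the area under the ROC curve. \emph{JMLR}, 2005.
\bibitem{baraniuk} R.~Baraniuk, V.~Cevher, M.~Duarte, and C.~Hegde. Model-based compressive sensing. \emph{IEEE Trans. Inform. Theory}, 2010.
\bibitem{bk} Z.~W. Birnbaum and O.~M. Klose. Bounds for the variance of the Mann--Whitney statistic. \emph{Ann. Math. Statist.}, 1957.
\bibitem{blm} S.~Boucheron, G.~Lugosi, and P.~Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.
\bibitem{clv21} S.~Cl\'emen\c{c}on, M.~Limnios, and N.~Vayatis. Concentration inequalities for two-sample rank processes with application to bipartite ranking. \emph{Electron. J. Statist.}, 2021.
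\bibitem{clv08} S.~Cl\'emen\c{c}on, G.~Lugosi, and N.~Vayatis. Ranking and empirical minimization of U-statistics. \emph{Ann. Statist.}, 2008.
\bibitem{dj} D.~Donoho and I.~Johnstone. Minimax risk over $\ell_p$-balls for $\ell_q$-error. \emph{Probab. Theory Related Fields}, 1994.
\bibitem{ek} P.~Erd\H{o}s and D.~Kleitman. On coloring graphs to maximize the proportion of multicolored $k$-edges. \emph{J. Combin. Theory}, 1968.
\bibitem{fk} A.~Frieze and R.~Kannan. Quick approximation to matrices and applications. \emph{Combinatorica}, 1999.
\bibitem{omni} P.~Gopalan, A.~Kalai, O.~Reingold, V.~Sharan, and U.~Wieder. Omnipredictors. In \emph{ITCS}, 2022.
\bibitem{hkrr} U.~H\'ebert-Johnson, M.~Kim, O.~Reingold, and G.~Rothblum. Multicalibration: Calibration for the (computationally-identifiable) masses. In \emph{ICML}, 2018.
\bibitem{hoeffding} W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{JASA}, 1963.
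\bibitem{jrt} A.~Juditsky, P.~Rigollet, and A.~Tsybakov. Learning by mirror averaging. \emph{Ann. Statist.}, 2008.
\bibitem{kr} T.~Klein and E.~Rio. Concentration around the mean for maxima of empirical processes. \emph{Ann. Probab.}, 2005.
\bibitem{kl} A.~Kontorovich and K.~G. Larsen. A fine-grained understanding of uniform convergence for halfspaces. arXiv:2605.06004, 2026.
\bibitem{kumagai} A.~Kumagai, T.~Iwata, T.~Nishiyama, H.~Takahashi, K.~Adachi, and Y.~Fujiwara. Partial AUC maximization from positive-unlabeled data. arXiv:2610.00284, 2026.
\bibitem{lzy} Z.~Li, Y.~Zhang, and J.~Yin. Sharp minimax optimality of LASSO and SLOPE under double sparsity assumption. arXiv:2308.09548, 2023.
\bibitem{mb} F.~Mansouri and S.~Ben-David. Learning from positive and unlabeled examples: Finite size sample bounds. arXiv:2507.07354, 2025.
\bibitem{mqz} M.~E. Mathiasen, J.~Qian, and N.~Zhivotovskiy. An optimal agnostic PAC algorithm. arXiv:2608.06363, 2026.
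\bibitem{menon} A.~Menon, B.~van Rooyen, C.~S. Ong, and R.~Williamson. Learning from corrupted binary labels via class-probability estimation. In \emph{ICML}, 2015.
\bibitem{ren} K.~Ren, H.~Yang, Y.~Zhao, M.~Xue, H.~Miao, S.~Huang, and J.~Liu. A robust AUC maximization framework with simultaneous outlier detection and feature selection for positive-unlabeled classification. arXiv:1803.06604, 2018.
\bibitem{sakai} T.~Sakai, G.~Niu, and M.~Sugiyama. Semi-supervised AUC optimization based on positive-unlabeled learning. \emph{Machine Learning}, 2018.
\bibitem{tsybakov} A.~Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
\bibitem{vdv} A.~van der Vaart. \emph{Asymptotic Statistics}. Cambridge University Press, 1998.
\bibitem{xie} Z.~Xie, Y.~Liu, H.-Y. He, M.~Li, and Z.-H. Zhou. Weakly supervised AUC optimization: A unified partial AUC approach. \emph{IEEE TPAMI}, 2024.
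\end{thebibliography}

\end{document}
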